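\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{[\![#1]\!]}
\allowdisplaybreaks[4]
\begin{document}

\title{A short convergence proof for Vertical-Horizontal Federated Learning, with corrected learning rate conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertical-horizontal federated learning (VHFL) trains a central model together with a federated one. For $T_g$ global epochs, Wan et al.\ stated an $O(1/\sqrt{T_g})$ bound for non-convex losses and an $O(1/T_g)$ bound under the Polyak-\L ojasiewicz (P-L) condition. Their theorem is false as printed. In this paper, we correct its conditions and give a short proof of both bounds, with the same right-hand sides. We assume what the original proof uses: smooth losses, unbiased sampling, bounded noise and gradients, and a diversity bound on the gradients and updates of the clients. Our learning rate is constant within each epoch and at most $1/16$ of the limit used in that proof. The non-convex bound takes a horizon-dependent rate and needs a horizon long enough to respect this limit. The P-L bound holds for every horizon with an explicit constant in its initial term, and with the original constant for long horizons. The diversity bound on the updates can be dropped if the limit is divided by the number of selected clients. Four examples show why restrictions of these kinds are needed.
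\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning lets clients train a common model by averaging the results of local stochastic gradient descent (SGD) \cite{mcmahan}. In some networks the server also observes features that the clients cannot see. To use them, Wan, Lu, Fan, Shao, Peng and Letaief \cite{wan} proposed Vertical-Horizontal Federated Learning (VHFL). In each global epoch the server takes one gradient step on its own model, while $K$ selected clients take $E_l$ steps on theirs.

The main result of \cite{wan}, Theorem 1 there, bounds the error of VHFL in the non-convex and P-L cases. Its proof follows a virtual average of the client models through every local step. Since the central model is idle during most of these steps, it needs a separate analysis, and the outcome must then be transferred from steps to epochs. The proof also uses conditions that the statement omits. Two questions arise. Can the bounds be reached more directly? Under which conditions are they true?

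In this paper, we compare a whole epoch with a single minibatch step in which all true gradients are frozen at the starting point. The central update is simply one block of that step. We measure the difference in a root-mean-square norm, where the triangle inequality bounds it in terms of the size of the step itself. This gives one descent inequality, and each bound follows from it in a few lines.

\subsection{Related works}
Virtual averages were used for local SGD in \cite{stich,yu}. In \cite{yu}, the authors gave a particularly short non-convex proof for full participation and bounded second moments. Their bound averages over all local steps and has a drift term that remains for identical clients, so it does not yield the bounds of \cite{wan}. Analyzing one epoch at a time is also an established idea \cite{zhou,scaffold,yang}, as is bounding the client drift by a small multiple of itself and rearranging \cite{fednova}. These works are the closest to ours, and we use both ideas. Recently, \cite{abc} treated client sampling under weaker noise and heterogeneity assumptions, through a chain of separate lemmas for sampling, drift and dissimilarity. None of these papers has a central model, and we know of no proof of the VHFL bounds other than that in \cite{wan}.

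The diversity metric comes from \cite{yin,haddadpour}. The passage from a descent inequality to a rate is standard \cite{ghadimi,karimi}, and our final induction is a variant of the one in \cite{wan}. Two of our examples illustrate known effects: rates of order $1/t$ can be very slow \cite{nemirovski}, and local noise biases the average of arbitrarily many identical clients \cite{glasgow}. Our proofs do not rely on any result of the cited papers.

\subsection{Contributions}
\begin{enumerate}
\item We prove both VHFL bounds under the assumptions used in the proof in \cite{wan}, with the explicit conditions on the learning rate, the horizon and the initial term given in Theorem~\ref{main}. The argument applies the descent property of the loss once per epoch. It needs no separate analysis of the central model, no recursion over local steps and no formula for the variance of a client sample.
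\item The same argument works without the diversity bound on the accumulated updates, which \cite{wan} uses but does not state. The limit on the learning rate then shrinks by a factor of at most $K$.
\item We show in Theorem~\ref{limits} that the printed statement is false. In particular, the factor $K$ above has the right order when $E_l=2$.
\end{enumerate}
The queuing analysis in \cite{wan} is a separate result and is not considered here.

\section{Vertical-Horizontal Federated Learning}
\subsection{Problem formulation and System model}
Write $x=(u,w)$, where $u$ is the central weight (called $w_0$ in \cite{wan}) and $w$ is the federated weight. Client $j$ has a differentiable loss $f_j$ and a weight $q_j\ge0$, with $\sum_{j=1}^Nq_j=1$. The objective is
\begin{equation}
f(x)=\sum_{j=1}^Nq_jf_j(x),\qquad f^*=\inf f>-\infty .
\end{equation}
The state after $r$ global epochs is $x^r=(u^r,\bar w^r)$. The initial state is deterministic, and $\Delta=f(x^0)-f^*$. A run of $T_g$ epochs contains $T=E_lT_g$ local steps.

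\subsection{Training procedure}
We use the model of VHFL analyzed in \cite[Appendix A]{wan}. Consider an epoch that starts at $x=(u,w)$ and has learning rate $\eta$. The server selects clients $J_1,\dots,J_K$. They start from $w_i^0=w$ and, for $0\le k<E_l$, compute
\begin{equation}\label{local}
w_i^{k+1}=w_i^k-\eta(g_i^k+\xi_i^k),\quad g_i^k=\nabla_wf_{J_i}(u,w_i^k),
\end{equation}
where $\xi_i^k$ is the gradient noise. The central learning rate is $E_l\eta$, as in \cite{wan}. With central noise $\xi_0$, the next state $x^+=(u^+,w^+)$ is
\begin{equation}\label{server}
u^+=u-E_l\eta(\nabla_uf(x)+\xi_0),\quad w^+=\frac1K\sum_{i=1}^Kw_i^{E_l}.
\end{equation}
We denote the accumulated update of a client by $Z_i^k=w-w_i^k$. A bar denotes the average over $i=1,\dots,K$.

\section{Convergence Analysis}
We first list the assumptions, including those that appear only in the appendix of \cite{wan}. Then we state the bounds and compare their conditions with the original ones.

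\subsection{Basic assumptions}
\subsubsection{Assumptions on loss function and sampling}
\begin{assumption}\label{smooth}
($L$-smooth) Each $\nabla_wf_j$ is $L$-Lipschitz in $w$, and for all $x,y$,
\begin{equation}\label{upper}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{noise}
(Sampling and noise) Given the earlier epochs, $\xi_0$ has mean zero, and the expected fraction of indices $i$ with $J_i=j$ is $q_j$. Each $\xi_i^k$ has mean zero given the earlier epochs, the selected clients and the local noise terms that precede it in the lexicographic order of $(k,i)$. Moreover,
\[
\E\|\xi_0\|^2\le\sigma_0^2,\quad \E\|\xi_i^k\|^2\le\sigma^2,\quad \E\|g_i^k\|^2\le G^2 .
\]
\end{assumption}

\begin{assumption}\label{pl}
($\mu$-P-L condition) For some $0<\mu\le L$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
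\end{assumption}

\begin{remark}\label{finite}
Clients may be selected with or without replacement. Assumption~\ref{pl} defines what \cite{wan} calls the convex case, and convexity itself is not needed. Taking $y=x-\nabla f(x)/L$ in (\ref{upper}) gives $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Hence $\mu\le L$ is automatic unless $f$ is constant.
\end{remark}

\subsubsection{Non-i.i.d. metric}
\begin{definition}
Let $\lambda\ge1$. The \emph{gradients} have diversity at most $\lambda$ if, at the starting point $x$ of each epoch,
\begin{equation}\label{divg}
\sum_{j=1}^Nq_j\|\nabla f_j(x)\|^2\le\lambda\|\nabla f(x)\|^2 .
\end{equation}
The \emph{updates} have diversity at most $\lambda$ if, in each epoch and for $0\le k<E_l$,
\begin{equation}\label{divu}
\frac1K\sum_{i=1}^K\E\|Z_i^k\|^2\le\lambda\,\E\|\bar Z^k\|^2 .
\end{equation}
\end{definition}

\begin{remark}
Condition (\ref{divg}) is \cite[Definition 1]{wan} at the start of an epoch. When the proof in \cite{wan} estimates the distance between local and averaged weights, it applies the same $\lambda$ to the accumulated stochastic gradients of the selected clients. That is (\ref{divu}) without the expectations, and it does not follow from (\ref{divg}). We cover both readings of the definition.
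\end{remark}

\subsection{Convergence bound}
The two bounds of \cite{wan} share the quantity
\[
B=E_l\sigma_0^2+\frac{\sigma^2}K\Big(\frac1{E_l}+(\lambda-1)L\Big)+(\lambda-1)LE_lG^2 .
\]

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{smooth} and~\ref{noise} and condition (\ref{divg}) hold, together with one of the following:
\begin{itemize}
\item[(a)] $\Gamma=16\max\{1,LE_l\}$ and (\ref{divu}) holds;
\item[(b)] $\Gamma=16\max\{1,KLE_l\}$.
\end{itemize}
With the constant rate $\eta=\min\{1/\sqrt T,1/\Gamma\}$ and $T\ge\Gamma^2$,
\begin{equation}\label{nonconvex}
\frac1{T_g}\sum_{r=0}^{T_g-1}\E\|\nabla f(x^r)\|^2\le\frac{2\Delta}{\sqrt{T_gE_l}}+\frac{L\sqrt{E_l}}{\sqrt{T_g}}B .
\end{equation}
For $T<\Gamma^2$, this holds with the first term on the right replaced by $2\Gamma\Delta/T$.

Suppose also that Assumption~\ref{pl} holds. Put $b=2\Gamma/(\mu E_l)$, and use instead the rate $\eta=2/(\mu E_l(r+b))$ in epoch $r=0,1,\dots$. Then, for every $T_g\ge1$,
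\begin{equation}\label{convex}
\E f(x^{T_g})-f^*\le\frac1{T_g}\frac{2L}{\mu^2}\Big[B+\frac{f_0G^2}{4E_l}\Big],
\end{equation}
where $f_0$ is any number with
\begin{equation}\label{fzero}
f_0G^2\ge\frac\Gamma L\min\Big\{1,\frac{2b^2}{T_g^2}\Big\}\|\nabla f(x^0)\|^2 .
\end{equation}
The proof is given in Appendix~\ref{appmain}.
\end{theorem}

The right-hand sides of (\ref{nonconvex}) and (\ref{convex}) are those of \cite[Theorem 1]{wan}, and case (a) is the setting of its proof. We have restored the expectation on the left of (\ref{nonconvex}). The conditions differ from the printed ones in three ways.

First, the statement in \cite{wan} prescribes a rate of order $1/t$ at local step $t$ for both bounds, whereas its proof of (\ref{nonconvex}) takes $\eta=1/\sqrt T$. We follow the proof. For (\ref{convex}) we use its schedule $2/(\mu(t+l_0))$ with $l_0=E_lb$, held fixed during each epoch.

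Second, the original proof requires $E_l\eta\le1/L$ and $\eta^2\le\eta$, although the statement mentions neither. Case (a) imposes these two limits with an extra factor of $16$.

Third, the statement in \cite{wan} only says that $f_0$ is proportional to the initial gradient. Its proof takes $f_0G^2\ge\|\nabla f(x^0)\|^2$ after setting $l_0=0$, which violates the limit on the learning rate. By (\ref{fzero}), that choice of $f_0$ is valid for our schedule once $T_g\ge b\sqrt{2\Gamma/L}$. Multiplying it by $\Gamma/L$ makes it valid for all $T_g$.

\section{Necessity of the corrections}
In this section, we show that each of the three differences, as well as the factor $K$ in case (b), corresponds to an actual failure of the printed statement.

\begin{theorem}\label{limits}
There are instances with the following properties. All satisfy Assumptions~\ref{smooth} and~\ref{noise} and condition (\ref{divg}) with $\lambda=1$, and those in the first three parts also satisfy (\ref{divu}).
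\begin{enumerate}
\item For every fixed nonnegative schedule of order $O(1/t)$, the bound (\ref{nonconvex}) fails for all large $T$.
\item For any learning rates, (\ref{nonconvex}) fails when $T<(LE_l)^2$. It can also fail when $\eta=1/\sqrt T=1/(LE_l)\le1$.
\item Assumption~\ref{pl} holds with $L=2$ and $\mu=1$, and for any learning rates, (\ref{convex}) at $T_g=1$ requires $f_0G^2\ge\frac{E_l}{45}\|\nabla f(x^0)\|^2$.
\item With $L=1$, $E_l=2$ and $\eta=1/\sqrt T$, there is an instance violating (\ref{nonconvex}) whenever $16\le\sqrt T\le K/80$.
\end{enumerate}
The proof is given in Appendix~\ref{applimits}.
\end{theorem}

In part 3, case (a) of Theorem~\ref{main} gives the coefficient $\Gamma/L=16E_l$, which therefore has the right order. In part 4, case (b) guarantees (\ref{nonconvex}) for $\sqrt T\ge32K$, which again has the right order. Part 2 shows that the constant $16$ cannot be replaced by $1$. We do not determine its best value.

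\section{Conclusion}
Comparing a VHFL epoch with one minibatch step reduces the convergence analysis to the triangle inequality and a few scalar estimates. Under the conditions of Theorem~\ref{main}, this recovers both bounds of \cite{wan} for learning rates that are constant within each epoch. The examples show that the bounds do need conditions beyond those originally printed.

\appendices
\section{Convergence analysis}\label{appmain}
Fix an epoch with $0<\eta\le1/\Gamma$ and put $h=E_l\eta$. We will prove
\begin{equation}\label{descent}
\E f(x^+)\le\E f(x)-\tfrac34h\,\E\|\nabla f(x)\|^2+\tfrac34Lh^2B .
\end{equation}
For a family $X=(X_1,\dots,X_K)$ of random vectors, define the norm $\nm X=(\frac1K\sum_i\E\|X_i\|^2)^{1/2}$. A single vector counts as a constant family, and $\nm{\bar X}\le\nm X$. Set
\begin{gather*}
a=\nm{\nabla f(x)},\quad \varepsilon=\max_{k<E_l}\nm{g^k-g^0},\quad \ell=Lh\le\tfrac1{16},\\
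V=\sigma_0^2+\tfrac{\sigma^2}{KE_l},\quad P=\ell^2(\lambda-1)\big(G^2+\tfrac{\sigma^2}{KE_l}\big),\\
m=\big(\nm{\nabla_uf(x)}^2+\nm{g^0}^2+V\big)^{1/2},\quad M=m+\varepsilon .
\end{gather*}
These numbers are finite. Indeed $\varepsilon\le2G$, and $a<\infty$ by Remark~\ref{finite} as long as $\E f(x)<\infty$, which (\ref{descent}) carries from one epoch to the next.

\emph{Step 1: Freeze the gradients.} For $k\le E_l$, (\ref{local}) gives
\[
Z_i^k=\eta\Big(kg_i^0+\sum_{s<k}\xi_i^s\Big)+\eta\sum_{s<k}(g_i^s-g_i^0).
\]
The second term has norm at most $h\varepsilon$. By Assumption~\ref{noise}, the local noise terms are orthogonal in mean square to each other and to all $g_i^0$. So the first term has squared norm at most $h^2(\nm{g^0}^2+\sigma^2/E_l)$, and its average over $i$ has squared norm at most $h^2(\nm{g^0}^2+\sigma^2/(KE_l))$. Hence
\begin{equation}\label{move}
\nm{Z^k}\le\sqrt K\,hM,\qquad\nm{\bar Z^k}\le hM .
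\end{equation}
The same splitting applies to $x-x^+=(h(\nabla_uf(x)+\xi_0),\bar Z^{E_l})$. It is the sum of a vector of norm at most $hm$, whose mean given the earlier epochs is $h\nabla f(x)$, and a vector of norm at most $h\varepsilon$. By (\ref{upper}) and the Cauchy-Schwarz inequality,
\begin{equation}\label{raw}
\E f(x^+)-\E f(x)\le h\big(-a^2+a\varepsilon+\tfrac12\ell M^2\big).
\end{equation}

\emph{Step 2: Bound $\varepsilon$ and $m$.} We claim that
\begin{equation}\label{two}
\varepsilon^2\le\tfrac1{16}\ell M^2+2P,\qquad \ell m^2\le\tfrac16a^2+\ell V+3P .
\end{equation}
Assumption~\ref{smooth} gives $\varepsilon\le L\max_{k<E_l}\nm{Z^k}$. In case (b), (\ref{move}) then yields $\varepsilon^2\le K\ell^2M^2\le\ell M^2/16$. In case (a), we have $\nm{Z^k}^2\le\nm{\bar Z^k}^2+(\lambda-1)\nm{\bar Z^k}^2$. Bound the first summand by (\ref{move}). For the second, use $\nm{\bar Z^k}\le h(G+\sigma/\sqrt{KE_l})$, which follows from $\bar Z^k=\eta\sum_{s<k}(\bar g^s+\bar\xi^s)$. This gives $\varepsilon^2\le\ell^2M^2+2P$, and the first claim follows.

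Next, $m^2=a^2+V+S$ with $S=\nm{g^0}^2-\nm{\nabla_wf(x)}^2\le G^2$. Unbiased selection and Jensen's inequality give $a^2+S\le\E\sum_jq_j\|\nabla f_j(x)\|^2$, so $S\le(\lambda-1)a^2$ by (\ref{divg}). Taking the geometric mean of the two bounds on $S$, we get $\ell S\le a\sqrt P\le\frac1{10}a^2+\frac52P$. Since $\ell+\frac1{10}\le\frac16$, the second claim follows.

\emph{Step 3: Combine.} By Young's inequality and (\ref{two}),
\[
M^2\le\tfrac87m^2+8\varepsilon^2\le\tfrac87m^2+\tfrac1{32}M^2+16P,
\]
so $M^2\le\frac65m^2+17P$. Using $a\varepsilon\le\frac18a^2+2\varepsilon^2$ and (\ref{two}), we obtain
\begin{align*}
-a^2+a\varepsilon+\tfrac12\ell M^2
&\le-\tfrac78a^2+\tfrac58\ell M^2+4P\\
&\le-\tfrac78a^2+\tfrac34\ell m^2+5P\\
&\le-\tfrac34a^2+\tfrac34(\ell V+10P).
\end{align*}
Finally, $P=\ell\eta(\lambda-1)L(E_lG^2+\sigma^2/K)$ and $10\eta\le1$, so $\ell V+10P\le\ell B$. With (\ref{raw}), this proves (\ref{descent}).

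\subsection{Non-convex case}
Summing (\ref{descent}) over the epochs and using $f\ge f^*$ gives
\[
\frac1{T_g}\sum_{r=0}^{T_g-1}\E\|\nabla f(x^r)\|^2\le\frac{4\Delta}{3\eta T}+LE_l\eta B .
\]
Substituting $\eta=\min\{1/\sqrt T,1/\Gamma\}$ proves (\ref{nonconvex}) and its version for $T<\Gamma^2$.

\subsection{Convex case}
Put $\delta_r=\E f(x^r)-f^*$, $C=2LB/\mu^2$ and $n=r+b$. Then $n\ge b\ge32$, $h=2/(\mu n)$ and $\eta\le1/\Gamma$. By (\ref{descent}) and Assumption~\ref{pl},
\[
\delta_{r+1}\le\Big(1-\frac3n\Big)\delta_r+\frac{3C}{2n^2}.
\]
Since $1-\frac3{2n}\le\frac n{n+1}$ and $0\le1-\frac3n\le(\frac n{n+1})^3$, induction from $\delta_0=\Delta$ gives
\[
\delta_r\le\frac C{r+b}+\frac{b^3\Delta}{(r+b)^3}.
\]
Take $r=T_g$. The first term is at most $C/T_g$. As $\Delta\le\|\nabla f(x^0)\|^2/(2\mu)$ and $b=2\Gamma/(\mu E_l)$, the second is at most
\[
\frac{\Gamma\|\nabla f(x^0)\|^2}{2\mu^2E_lT_g}\cdot\frac{2T_gb^2}{(T_g+b)^3}\le\frac{Lf_0G^2}{2\mu^2E_lT_g}.
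\]
Here we used $2T_gb^2/(T_g+b)^3\le\min\{1,2b^2/T_g^2\}$ and (\ref{fzero}). This proves (\ref{convex}).\hfill$\blacksquare$

\section{Counterexamples}\label{applimits}
In parts 1--3 we take $N=K=1$ and no noise. Then (\ref{divg}) and (\ref{divu}) hold with $\lambda=1$, and $B=0$. For $G$ we take any positive bound on the gradients along the run.

\emph{Part 1.} Let $f=\log(1+e^w)$, $L=E_l=1$ and $\bar w^0=0$, and let $\eta_t$ be the rate at step $t$. With $v_t=\exp(-\bar w^t)$, the gradient at step $t$ is $1/(1+v_t)$. Once $\eta_t\le1$,
\[
v_t\le v_{t+1}=v_t\exp\Big(\frac{\eta_t}{1+v_t}\Big)\le v_t+2\eta_t .
\]
Thus $v_t=O(\log t)$. The left side of (\ref{nonconvex}) is $\Omega(1/\log^2T)$, while the right side is $O(1/\sqrt T)$.

\emph{Part 2.} Let $f=Lw^2/2$ and $\bar w^0=1$. The term $r=0$ alone contributes $2L\Delta/T_g$ to the left side of (\ref{nonconvex}). This exceeds $2\Delta/\sqrt T$ when $T<(LE_l)^2$. For $L=1$, $E_l=T_g=2$ and $\eta=1/2$, the left side is $17/32$ and the right side is $1/2$.

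\emph{Part 3.} Let $f=(u_1^2+2u_2^2+w^2)/2$ and $x^0=(1,1,0)$, so that $\|\nabla f(x^0)\|^2=5$. After one central step with any rate $s$, the loss is $\frac12(1-s)^2+(1-2s)^2\ge\frac19$. The right side of (\ref{convex}) at $T_g=1$ is $f_0G^2/E_l$, so $f_0G^2\ge E_l/9$ is necessary.

\emph{Part 4.} Let all $N=K$ clients participate, with $q_j=1/K$, $f_j=1-\cos w$, $\bar w^0=\pi/2$ and $\xi_0=0$. Then $L=G=\Delta=\lambda=1$ and $\sigma_0=0$. Let the $\xi_i^k$ be independent and uniform on $\{\pm\pi/\eta\}$, so that $\sigma=\pi/\eta$. At each local step the client weights agree modulo $2\pi$. Their true gradients therefore coincide, and $\lambda=1$ remains valid if gradient diversity is measured at the local weights, as in \cite[Definition 1]{wan}.

The first noise term reverses the sign of the next gradient. Hence $w^+=w+\theta(w)+Y$, where
\[
\theta(w)=\eta\big[\sin(w-\eta\sin w)-\sin w\big],\qquad|\theta(w)|\le\eta^2,
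\]
and $Y$ is independent of $w$ and is a sum of $2K$ independent uniform signs times $\pi/K$. We have $\E\sin2Y=0$ and $\phi:=\E\cos2Y=\cos^{2K}(2\pi/K)\in[0,1]$. So $c_r=\E\cos2\bar w^r$ satisfies $c_0=-1$ and $c_{r+1}\le\phi(c_r+2\eta^2)$. By induction, $c_r\le2\eta^2r=r/T_g$. The left side of (\ref{nonconvex}) is therefore
\[
\frac1{T_g}\sum_{r=0}^{T_g-1}\frac{1-c_r}2\ge\frac14 .
\]
For $16\le\sqrt T\le K/80$, the right side is
\[
\frac2{\sqrt T}+\frac{\pi^2\sqrt T}K\le\frac18+\frac{\pi^2}{80}<\frac14 .
\]
This proves Theorem~\ref{limits}.\hfill$\blacksquare$

\end{document}
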